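# A solvability criterion for monotone differential inverse quasi-variational inequalities and doubly nonlinear inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when monotonicity can replace convexity of the solution set in the existence theory of differential inverse quasi-variational inequalities. Let $h$ be a $C^1$, Lipschitz and strongly monotone mapping of $\mathbb R^n$. All problems with this $h$ that are monotone, dissipatively coupled and satisfy standard continuity and growth conditions have Carathéodory weak solutions if and only if $n\le2$ or $h$ is affine. For $H$ in the same class on $\mathbb R^3$, the inclusion $H(\dot x-f)+A(x)\ni0$ is solvable for all constant $f$, all initial values and all maximal monotone $A$ of linear growth if and only if $H$ is affine or a gradient. This condition is necessary in every dimension $n\ge3$.

**Keywords:** Differential inverse quasi-variational inequality, doubly nonlinear inclusion, Carathéodory weak solution, nonexistence, Euler time-stepping scheme.

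**2020 MSC:** 49J40, 34A60, 34A09, 47H05.

## 1. Introduction

Inverse variational inequalities were proposed by He and Liu [10] for control problems in which the constraint acts on the response of a system rather than on the control. If the constraint set also depends on the unknown, one obtains an inverse quasi-variational inequality (see [3]). Given $h,F:\mathbb R^n\to\mathbb R^n$, a mapping $K$ with closed convex values and $q\in\mathbb R^n$, it asks for $u$ such that

$$q+F(u)\in K(u),\qquad \langle h(u),y-q-F(u)\rangle\ge0\quad\forall y\in K(u). \tag{1.1}$$

We write $S(q)$ for its solution set.

Pang and Stewart [14] developed the theory of variational inequalities coupled to differential equations, and Li, Wang and Huang [12] treated the inverse case. Li, Xiao, Huang and Cho [13] then introduced the differential inverse quasi-variational inequality (DIQVI)

$$\dot x(t)=f(t,x(t))+B(t,x(t))u(t),\qquad u(t)\in S(G(t,x(t))),\qquad x(0)=x_0, \tag{1.2}$$

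with $f,B,G$ defined on $\Omega=[0,T]\times\mathbb R^m$. Their existence theorems assume either a smallness condition that makes $S(q)$ a point, or that $S(q)$ is convex. Their convergence theorem for the Euler scheme assumes a bound on the increments of the iterates. For a classical variational inequality, convexity of the solution set follows from monotonicity. For (1.1), monotonicity only makes $h(S(q))$ convex. It is therefore natural to ask whether monotone DIQVIs are solvable.

This question contains a basic one about doubly nonlinear equations. Let $G(t,x)=x$, let $f$ and $B$ be constant with $B$ invertible, and put $H=h\circ B^{-1}$ and $A=-h\circ S$. Then (1.2) becomes

$$H(\dot x-f)+A(x)\ni0,\qquad x(0)=x_0. \tag{1.3}$$

Colli and Visintin [8] proved existence for inclusions of this type when $A$ is a subdifferential, and when $H$ is a subdifferential and $A$ is Lipschitz and strongly monotone. See [15] for a recent approach with two potentials. If $A=b^{-1}$, then (1.3) has the form $\frac{d}{dt}b(p)+a(p)=f$, which was studied by DiBenedetto and Showalter [9] and by Alt and Luckhaus [2] for $b$ derived from a convex potential. In these works a potential supplies a chain rule. It plays the same role in the theorem of Bressan, Cellina and Colombo [6] on nonconvex differential inclusions (see also [11]). We know of no earlier example showing that existence for (1.3) can fail when the potential is dropped.

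For $h$ and $H$ that are $C^1$, Lipschitz and strongly monotone, we prove the following.

- If $n\ge3$ and $H$ is neither affine nor a gradient, then (1.3) has no local solution for a suitable $f$, $x_0$ and maximal monotone $A=b^{-1}$ of linear growth. The mapping $b$ is $C^\infty$ if $H$ is (Theorem 3.4).
- In $\mathbb R^3$ the converse holds: for affine or gradient $H$, (1.3) is solvable for every maximal monotone $A$ of linear growth (Theorem 5.1).
- All DIQVIs with a given $h$ that satisfy the hypotheses (H1)–(H3) below are solvable if and only if $n\le2$ or $h$ is affine (Theorem 5.2). For $n\le2$, the Euler scheme converges strongly along subsequences, with no assumption on its increments (Theorem 4.4).

We do not decide whether (1.3) is always solvable for gradient $H$ when $n\ge4$.

Section 2 contains the hypotheses and preliminary results. Section 3 constructs the problems without solutions. Section 4 proves existence by the Euler method, and Section 5 combines these results.

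## 2. Preliminaries

We write $P_C$ for the projection onto a closed convex set $C$. For a square matrix, $M\ge cI$ means that $\langle M\xi,\xi\rangle\ge c|\xi|^2$ for all $\xi$.

**Definition 2.1.** A mapping $h:\mathbb R^n\to\mathbb R^n$ is *regular* if it is $C^1$, Lipschitz and strongly monotone. Such a mapping is a diffeomorphism with a regular inverse.

**Definition 2.2** ([13, 14]). A *Carathéodory weak solution* of (1.2) is a pair $(x,u)$, with $x$ absolutely continuous and $u$ integrable, that satisfies the initial condition and satisfies the other two relations almost everywhere. Solutions of (1.3) are understood in the same way.

Throughout, $h$ is regular. We use the following hypotheses.

**(H1)** $f$ and $B$ are bounded and continuous, and $G$ is $C^1$ with bounded derivative.

**(H2)** $F$ is continuous, $K$ has nonempty closed convex values, and $u\mapsto P_{K(u)}w$ is continuous for each $w$. There is $\rho>0$ with $|u|\le\rho(1+|q|)$ whenever $u\in S(q)$. Problem (1.1) is *monotone*, that is,
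$$\langle h(u_1)-h(u_2),q_1-q_2\rangle\le0\qquad\text{whenever }u_i\in S(q_i). \tag{2.1}$$

**(H3)** The coupling is *dissipative*: for some $\gamma>0$ and all $t,x,u,v$,
$$\langle D_xG(t,x)B(t,x)(u-v),h(u)-h(v)\rangle\ge\gamma|u-v|^2 .$$

**Remark 2.3.** Suppose that $|P_{K(u)}w-P_{K(v)}w|\le k|u-v|$ for all $u,v,w$. Then (2.1) holds if
$$\langle F(u)-F(v),h(u)-h(v)\rangle\ge k|u-v|\,|h(u)-h(v)|\qquad\forall u,v.$$
Indeed, put $p_i=-h(u_i)$, $y_i=q_i+F(u_i)$ and $y^s=P_{K(u_2)}(y_1+sp_1)$ for $s>0$. Then $|y^s-y_1|\le k|u_1-u_2|$, and monotonicity of the normal cone gives $\langle y^s-y_2,p_1-p_2+(y_1-y^s)/s\rangle\ge0$. Letting $s\to\infty$ yields (2.1). In particular, (2.1) holds for a constant $K$ and a monotone couple $(F,h)$.

An operator $A$ has *linear growth* if $|p|\le C(1+|q|)$ for all $p\in A(q)$. A maximal monotone operator of linear growth on $\mathbb R^n$ is upper semicontinuous and has nonempty compact convex values (see [1, 7]).

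**Lemma 2.4.** *Under (H2), $A=-h\circ S$ is maximal monotone and has linear growth.*

*Proof.* Only maximality needs proof. Fix $z$, and for $p\in\mathbb R^n$ put $u=h^{-1}(-p)$, $w=z+F(u)$ and $y=P_{K(u)}w$. Project $w-y$ onto the ball of radius $R$ about $0$. Brouwer's theorem gives a point with $p=\tau(w-y)$, where $0<\tau\le1$, and $\tau=1$ if $|p|<R$. Then $p\in A(q)$ for $q=y-F(u)=z-p/\tau$.

Also $0\in A(q_0)$ for any $q_0\in K(u_0)-F(u_0)$, where $u_0=h^{-1}(0)$. Monotonicity gives $|p|\le|z-q_0|$. For large $R$ we get $z=q+p$, and Minty's theorem applies. ∎

We shall use two known results.

**Lemma 2.5** (Shiffman [16]). *Let $U\subset\mathbb R^n$, $n\ge2$, be open and connected, and let $\mathcal L$ be an open family of lines covering $U$. If $g:U\to\mathbb R^n$ is continuous and injective, and $g(\ell\cap U)$ lies in a line for every $\ell\in\mathcal L$, then $g$ is the restriction of a projective transformation.*

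**Lemma 2.6** (Green's formula; Banchoff and Pohl [4]). *Let $c$ be a closed Lipschitz curve in $\mathbb R^2$ with winding number $w_c$. Then $\oint_cX\cdot dq=\int w_c\operatorname{curl}X$ for smooth fields $X$, and $4\pi\int w_c^2\le\operatorname{length}(c)^2$.*

The Lipschitz case of Lemma 2.6 follows from the smooth case by approximating $c$.

## 3. Nonexistence of Carathéodory weak solutions

Let $H$ be regular, and neither affine nor a gradient. Then $g(p)=H^{-1}(-p)$ is bi-Lipschitz, is neither affine nor a gradient, and satisfies $-Dg\ge\lambda I$ for some $\lambda>0$. For $A=b^{-1}$, the inclusion (1.3) reads

$$\dot x=V(p),\qquad x=b(p),\qquad\text{where }V=f+g. \tag{3.1}$$

We shall choose $f$ and $b$ so that a solution must leave the origin but cannot pass any of a sequence of traps accumulating there. The traps are modelled on Wilson's plug [17]; compare also the stable critical points of [5]. The difficulty is to build them with a monotone $b$ for a prescribed $H$. In the next three lemmas $n=3$.

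**Lemma 3.1.** *There are a plane $\Pi$ and a point $p_0\in\Pi$ such that*

(a) *$\operatorname{curl}g(p_0)$ has a nonzero component normal to $\Pi$;*

(b) *no neighborhood of $p_0$ in $\Pi$ is mapped by $g$ into a plane.*

*Proof.* Suppose not, and let $U$ be a component of the nonempty open set $\{\operatorname{curl}g\ne0\}$. Take a small ball $U'$ with closure in $U$. The lines that are not parallel to $\operatorname{curl}g(p)$ for any $p\in\overline{U'}$ form an open family covering $U'$.

Let $\ell$ be such a line and $p\in\ell\cap U'$. Two distinct planes through $\ell$ satisfy (a) at $p$, so near $p$ they are mapped into planes. The image planes are distinct because $Dg(p)$ is invertible. Hence $g(\ell\cap U')$ lies locally, and therefore globally, in a line. By Lemma 2.5 and analytic continuation, $g=w/d$ is projective on $U$, with $w:\mathbb R^3\to\mathbb R^3$ and $d:\mathbb R^3\to\mathbb R$ affine.

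Since $\det Dg$ is a constant multiple of $d^{-4}$ and $g$ is bi-Lipschitz, $d$ is bounded on $U$. The mapping
$$d^2\operatorname{curl}g=d\operatorname{curl}w-\nabla d\times w$$
is affine and nonzero on $U$, and it vanishes on $\partial U$. Thus $\partial U$ lies in a plane, and $U$ contains a half-space. It follows that $d$ is constant. Then $\operatorname{curl}g$ is a nonzero constant on $U$, so $\partial U=\emptyset$ and $g$ is affine, a contradiction. ∎

Rotate the coordinates of $x$ and $p$, and translate $p$, so that $p_0=0$ and $\Pi=\{p_3=0\}$. A prime will denote the first two components of a vector, and we write $p=(p',z)$. By strong monotonicity, $p\mapsto(V'(p),z)$ is a diffeomorphism of $\mathbb R^3$. Hence, for any choice of $f$,
$$V_3(p)=\varphi(V'(p),z)$$
with a $C^1$ function $\varphi$.

**Lemma 3.2.** *After possibly reversing the third axis, there exist $f\in\mathbb R^3$, positive numbers $Z,\delta,\varepsilon,c_0,\tau_0$ and $s_0<1/2$, a bounded open set $\Delta\subset\mathbb R^2$, a mapping $\tilde V:\mathbb R^3\to\mathbb R^2$ as smooth as $H$, a Euclidean norm $|\cdot|_*$ on $\mathbb R^2$ and a matrix $L$ that is skew for this norm, such that the fields*
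$$W_s(y)=Ly+\varepsilon\,\frac{s^2-|y|_*^2}{1+|y|_*^2}\,y,\qquad 0\le s\le1,$$
*have the following properties.*

(P1) *Each $W_s$ is a diffeomorphism of $\mathbb R^2$, and $DW_s(y)^{-1}D_{p'}\tilde V(p)\ge c_0I$ for all $s,y,p$.*

(P2) *$\tilde V(p)=V'(p)$ if $V'(p)\in\Delta$ and $|z|\le Z$. Moreover, $W_s(y)\in\Delta$ if $|y|_*\le1$.*

(P3) *If $|y|_*\le2s_0$, $|w|\le s_0$ and $|z|\le Z$, then $W_s(y)+w\in\Delta$ and $\varphi(W_s(y)+w,z)\ge\delta$.*

(P4) *If $dy/d\tau=W_1(y)$ and $1-\delta\le|y(0)|_*\le1$, then*
$$\int_0^{\tau_0}\max_{|z|\le Z}\varphi(W_1(y(\tau)),z)\,d\tau<0.$$

*Proof.* Let $J$ be the rotation by a right angle. By Lemma 3.1(a), $N=D_{p'}g'(0)$ equals $-\Sigma+aJ$, where $\Sigma$ is symmetric positive definite and $a\ne0$. Put $\omega=\operatorname{sign}a$ and $L_0=\omega J\Sigma^{-1}$. Then
$$L_0^{-1}N=\omega(\det\Sigma)J+|a|\Sigma$$
has positive definite symmetric part. Choose $\eta,c_0>0$ such that $2\eta\|L_0^{-1}\|<1$ and
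$$L_1^{-1}N_1\ge c_0I\qquad\text{if }\|L_1-L_0\|\le2\eta,\quad\|N_1-N\|\le\eta. \tag{3.2}$$

Multiplying the first-order Taylor remainder of $g'$ at $0$ by a cutoff at a small scale, we obtain $\tilde g$ that equals $g'$ near $0$ and satisfies $\|D_{p'}\tilde g-N\|\le\eta$ everywhere. Choose an open disc $\Delta_0$ about $g'(0)$ and $Z>0$ so that $\tilde g(p)=g'(p)$ whenever $g'(p)\in\Delta_0$ and $|z|\le Z$.

Define $\phi$ by $g_3(p',0)=\phi(g'(p',0))$. By Lemma 3.1(b), $\phi$ is not affine on $\Delta_0$. Consider the symmetric positive definite matrices $Q$ with $\|\omega JQ-L_0\|<\eta$. Suppose that, for each such $Q$, the function $\phi$ had the mean value property in $\Delta_0$ for the circles of the metric $\langle Q\cdot,\cdot\rangle$. By the converse of Gauss's mean value theorem, $\phi$ would be smooth with $\operatorname{tr}(Q^{-1}D^2\phi)=0$ for an open set of $Q$, and so it would be affine.

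Hence, for one such $Q$, there is a closed $Q$-disc in $\Delta_0$, with center $v_0$ and radius $\varrho$, such that the mean $m_0$ of $\phi$ over its boundary differs from $\phi(v_0)$. Reversing the third axis if necessary, we have $m_0<c<\phi(v_0)$ for some $c$. Put
$$f=-(v_0,c),\quad\tilde V=\tilde g-v_0,\quad\Delta=\Delta_0-v_0,\quad L=\omega JQ,\quad|y|_*=\varrho^{-1}\langle QLy,Ly\rangle^{1/2}.$$
This norm is a multiple of the $Q$-norm, and $L$ is skew for it.

For small $\varepsilon$ we have $\|DW_s-L\|\le\eta$. Thus $W_s$ is a diffeomorphism, and (3.2) gives (P1). Property (P2) also holds for small $\varepsilon$. Since $\varphi(0,0)=\phi(v_0)-c>0$, property (P3) holds for small $s_0,Z,\delta$.

Finally, let $\tau_0$ be the period of $e^{\tau L}$. If $|y(0)|_*=1$, then $v_0+W_1(y(\tau))$ runs once around the boundary of the disc at constant $Q$-speed. Hence $\int_0^{\tau_0}\varphi(W_1(y),0)\,d\tau=\tau_0(m_0-c)<0$. Decreasing $Z$ and $\delta$ gives (P4). ∎

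Thus the third coordinate increases when the first two are at rest, but decreases on average when they rotate with a suitable amplitude.

Choose $\rho_0,C_0>0$ so that, for $|z|\le Z$ and $|p'|\ge\rho_0$,
$$V'(p)\notin\Delta,\qquad\langle V'(p),p'\rangle\le-\tfrac\lambda2|p'|^2,\qquad|V'(p)|\le C_0|p'|. \tag{3.3}$$
Let $\kappa$ be smooth and nondecreasing, equal to $0$ on $[0,\rho_0]$ and to $1$ on $[\rho_0+1,\infty)$. Put $b_0(p')=\kappa(|p'|)p'$, so that $Db_0\ge\kappa(|p'|)I$. Put also $\alpha_j=4^{-j}Z$.

**Lemma 3.3.** *For each $j\ge1$ there is $R_j\in C^1(\mathbb R^3;\mathbb R^2)$, compactly supported in $\{\alpha_j\le z\le2\alpha_j\}$, with $\|R_j\|_{C^1}\le8^{-j}$ and the following properties.*

(i) *The mapping $p\mapsto(b_0(p')+R_j(p),z)$ is monotone.*

(ii) *If $b_3(p)=z$ for all $p$, and $b$ agrees with the mapping in (i) for $\alpha_j/2\le z\le2\alpha_j$, then no solution of (3.1) starting at $(0,0,\alpha_j)$ reaches the level $z=2\alpha_j$.*

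*If $H\in C^\infty$, one can take $R_j\in C^\infty$ with $\|R_j\|_{C^j}\le8^{-j}$.*

*Proof.* Put $z_i=\alpha_j(1+i/6)$ for $0\le i\le6$. Choose smooth functions with values in $[0,1]$ as follows:

- $\chi(z)$ is supported in $[z_0,z_6]$ and equals $1$ on $[z_1,z_5]$;
- $\vartheta(z)$ equals $0$ for $z\le z_1$ and $1$ for $z\ge z_2$;
- $s(z)\ge s_0$ equals $s_0$ for $z\le z_3$ and $1$ for $z\ge z_4$;
- $\zeta(p')$ has compact support and equals $1$ for $|p'|\le\rho_0+1$.

Let $\beta\ge0$ be smooth, supported in $[0,1]$, with integral $1$, and let $e\in\mathbb R^2$ be a unit vector. For small $r>0$ define
$$k(z)=r^{2j}\beta\Big(\frac{z-z_2}{r^2}\Big),$$
$$\Phi(p)=-(1-\vartheta(z))V'(p)+\vartheta(z)W_{s(z)}^{-1}\big(\tilde V(p)-k(z)e\big),\qquad R_j=r\chi^2\zeta\Phi.$$
Below, constants $C$ may depend on $j$ but not on $r$. The derivatives of $k$ up to order $j$ are bounded uniformly in $r$, so the stated norm bounds hold for small $r$.

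To prove (i), put $c_1=\min\{\lambda,c_0\}$. By (P1), $D_{p'}\Phi\ge c_1I$. For $|p'|\ge\rho_0+1$ we have $Db_0=I$ and $\|DR_j\|\le Cr$. Hence, for small $r$,
$$D_{p'}(b_0+R_j)\ge c_1r\chi^2I,\qquad|\partial_zR_j|\le Cr\chi \tag{3.4}$$
everywhere. The quadratic form of the Jacobian of the mapping in (i) is therefore at least
$$c_1r\chi^2|\xi'|^2-Cr\chi|\xi'||\xi_3|+\xi_3^2,$$
which is nonnegative when $C^2r\le4c_1$.

To prove (ii), we follow a solution $x=(x',z)$ for as long as it exists.

(I) *The solution follows the axis up to $z_2$.* While $\alpha_j/2\le z\le z_1$, (3.3) gives
$$\langle x',\dot x'\rangle=\langle b_0(p'),V'(p)\rangle-r\chi^2\zeta|V'(p)|^2\le0.$$
So $x'=0$. Consequently $V'(p)=0$ and $\dot z=\varphi(0,z)\ge\delta$ almost everywhere.

By (3.4), $b$ is a diffeomorphism of $\{\chi>0\}$ onto itself. In this region $x$ solves an ordinary differential equation with the $C^1$ field $V\circ b^{-1}$. For $z_1\le z\le z_2$, the point $p$ with $V'(p)=0$ satisfies $b(p)=(0,0,z)$, by (P2) and (3.3). Thus the axis is an orbit, and uniqueness proves (I).

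For $z_2\le z\le z_5$, put $y=x'/r$ and $w=W_{s(z)}(y)+k(z)e$. If $w\in\Delta$, the point $p=(p',z)$ with $V'(p)=w$ satisfies $b(p)=x$. In that case the equation is
$$r\dot y=W_{s(z)}(y)+k(z)e,\qquad\dot z=\varphi(w,z), \tag{3.5}$$
and $|\dot z|\le C$.

(II) *The solution is pushed off the axis.* As long as $|y|_*\le2s_0$, (P3) gives $\delta\le\dot z\le C$. The passage through $[z_2,z_2+r^2]$ then lasts at most $r^2/\delta$, and the integral $\nu=r^{-1}\int k(z(t))\,dt$ over the passage lies between $r^{2j+1}/C$ and $r^{2j+1}/\delta$. Since $|W_s(y)|\le C|y|$, Gronwall's inequality gives $|y|\le Cr^{2j+1}$, so the bound $|y|_*\le2s_0$ persists. At the end of the passage $|y-\nu e|\le Cr^{2j+2}$. For small $r$ this gives
$$r^{2j+2}\le|y|_*\le s_0.$$

(III) *The solution is trapped.* While $z_2+r^2\le z\le z_5$, the amplitude $a=|y|_*$ satisfies
$$r\dot a=\varepsilon a\,\frac{s(z)^2-a^2}{1+a^2}. \tag{3.6}$$
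Hence $r^{2j+2}\le a\le1$, and (3.5) remains valid by (P2). Until $z$ first reaches $z_3$, we have $a\le s_0$ and $\dot z\ge\delta$.

During any later excursion below $z_3$, (3.6) gives $a\le2s_0$ after a time at most $Cr$, and then $z$ increases. So $z\ge z_3-Cr$.

During any excursion above $z_4$, (3.6) gives $a\ge1-\delta$ after a time at most $Cr\log(1/r)$. From then on, (P4) shows that $z$ has a negative increment over each time interval of length $r\tau_0$ within the excursion. So $z\le z_4+Cr\log(1/r)$.

For small $r$, the solution therefore never leaves $z_2+r^2<z<z_5$. ∎

**Theorem 3.4.** *Let $n\ge3$, and let $H$ be regular and neither affine nor a gradient. There are $f\in\mathbb R^n$ and a monotone Lipschitz $C^1$ mapping $b$, with $b(p)-p$ bounded, such that (1.3) with $A=b^{-1}$ and $x_0=0$ has no solution on any interval $[0,\tau]$, $\tau>0$. If $H\in C^\infty$, then $b$ can be taken $C^\infty$.*

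Such an operator $A$ is maximal monotone and has linear growth.

*Proof.* First let $n=3$. Put $R=\sum_jR_j$ and $b(p)=(b_0(p')+R(p),z)$. The series converges in $C^1$, and in every $C^i$ if $H$ is smooth. The supports are disjoint, so Lemma 3.3(i) and continuity give $Db\ge0$. Thus $b$ is monotone and has the stated regularity and growth.

Suppose that $x=(x',z)$ solves (3.1) on $[0,\tau]$ with $x(0)=0$. Decreasing $\tau$, we may assume $|x|\le Z$. Then $p$ is bounded, and $|\dot x|\le\Lambda$ for some $\Lambda$. Let $C_1=\max\{2,8C_0/\lambda\}$. If $|x'|>C_1|R(p)|$, then $|b_0(p')|\ge|x'|/2>0$, so $|p'|\ge\rho_0$. By (3.3),
$$\langle x',\dot x'\rangle\le-\tfrac\lambda2|b_0(p')||p'|+C_0|R(p)||p'|\le-\tfrac\lambda8|x'||p'|.$$
Hence
$$\frac{d}{dt}|x'|\le-\frac{\lambda\rho_0}{8}\qquad\text{almost everywhere on }\{|x'|>C_1|R(p)|\}. \tag{3.7}$$

If $z\le0$ throughout, then $R(p)=0$, and (3.7) gives $x'\equiv0$. Then $\dot z=\varphi(0,z)\ge\delta$, which is impossible. So $z$ reaches $2\alpha_j$ for all large $j$.

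Let $t_j$ be the first time at which $z=\alpha_j$. Up to $t_j$ we have $|R(p)|\le8^{-j}$, so $|x'|\le C_18^{-j}$ by (3.7). On the interval of length $\alpha_j/(2\Lambda)$ ending at $t_j$ we have $\alpha_j/2\le z\le\alpha_j$, and hence $R(p)=0$. Since $8^{-j}=o(\alpha_j)$, (3.7) gives $x'(t_j)=0$ for large $j$. This contradicts Lemma 3.3(ii).

Now let $n>3$. Choose $v_*$ with $DH(v_*)$ nonsymmetric, and $e$ with
$$w=H(v_*+e)-H(v_*)-DH(v_*)e\ne0.$$
A generic pair $e_1,e_2$ satisfies $\langle w,e_1\rangle\ne0$ and $\langle DH(v_*)e_1,e_2\rangle\ne\langle DH(v_*)e_2,e_1\rangle$. Let $E$ be a three-dimensional subspace containing $e,e_1,e_2$. Then $H_E(v)=P_EH(v_*+v)$ is regular on $E$ and is neither affine nor a gradient. Let $f_E,b_E$ be given by the case $n=3$. Writing $p=p_E+p_\perp$ with $p_E=P_Ep$, put
$$f=f_E-v_*,\qquad b(p)=b_E(p_E)+\kappa_1(|p_\perp|)p_\perp,$$
where $\kappa_1$ is chosen like $\kappa$, with a radius $\rho_1$ in place of $\rho_0$.

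While $|x|\le1$, the component $p_E$ is bounded independently of $\rho_1$. Since
$$\langle V(p),p_\perp\rangle\le-\lambda|p_\perp|^2+|V(p_E)||p_\perp|,$$
a large $\rho_1$ makes $|x_\perp|$ nonincreasing. A solution starting at $0$ would thus stay in $E$ for a short time. It would satisfy $p_E=-H_E(\dot x-f_E)$ and $x=b_E(p_E)$, which has been excluded. ∎

**Remark 3.5.** For example, the theorem applies to $H(v)=(v_1+\frac12\sin v_2,v_2,v_3)$. With $a=-g$, it also shows that
$$\tfrac{d}{dt}b(p)+a(p)=f,\qquad b(p)|_{t=0}=0,$$
can have no solution in $\mathbb R^3$, although $a$ and $b$ are smooth, Lipschitz, monotone and coercive, and $a$ is strongly monotone. Thus the potential assumed in the abstract theories of [8, 9] cannot simply be dropped, even in finite dimension.

## 4. The Euler method and existence of solutions

Let $l=T/N$, $t_i=il$, $x^0=x_0$ and $\theta\in[0,1]$. The scheme of [13, 14] is
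$$\begin{cases}x^{i+1}=x^i+l\big[f(t_{i+1},\theta x^i+(1-\theta)x^{i+1})+B(t_i,x^i)u^{i+1}\big],\\ u^{i+1}\in S(G(t_{i+1},x^{i+1})).\end{cases} \tag{4.1}$$
Let $\hat x^l$ be the piecewise linear interpolant, and let $\hat u^l=u^{i+1}$ on $(t_i,t_{i+1}]$.

In this section (H2) is used only through the formula $S=h^{-1}\circ(-A)$, with $A$ maximal monotone and of linear growth. The results therefore also apply to (1.3) with any such $A$.

**Lemma 4.1.** *Under (H1) and (H2), the scheme (4.1) is solvable for small $l$, and all its solutions are bounded uniformly in $l$.*

*Proof.* Every step satisfies $|x^{i+1}-x^i|\le Cl(1+|x^{i+1}|)$. For small $l$, the discrete Gronwall inequality gives a bound $|x^i|\le M$, and hence a bound on $u^i$.

Let $M'$ bound $A(G(t,x))$ for $|x|\le M+1$. Send $(x,p)$ to $\{X\}\times A(G(t_{i+1},x))$, where $X$ is the right side of the first line of (4.1) with $x^{i+1}=x$ and $u^{i+1}=h^{-1}(-p)$. For small $l$ this maps $\{|x-x^i|\le1\}\times\{|p|\le M'\}$ into itself. Kakutani's theorem gives the next step. ∎

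**Lemma 4.2.** *If $q$ is a Lipschitz curve, then $\dot q(t)$ is orthogonal to $A(q(t))-A(q(t))$ for almost every $t$.*

*Proof.* Fix $a,a'\in\mathbb Q^n$ and a rational $\varepsilon>0$. Let $E$ be the set of $t$ such that $\dot q(t)$ exists, $A(q(t))$ meets the $\varepsilon$-balls about both $a$ and $a'$, and $|\langle a-a',\dot q(t)\rangle|>2\varepsilon|\dot q(t)|$. For $s,t\in E$, monotonicity gives
$$|\langle a-a',q(t)-q(s)\rangle|\le2\varepsilon|q(t)-q(s)|.$$
So every point of $E$ is isolated, and $E$ is countable. Every point of differentiability at which the assertion fails belongs to one of these countably many sets. ∎

Consequently the line integral $\mathcal I(q)=\int\langle p(t),\dot q(t)\rangle\,dt$ does not depend on the measurable selection $p(t)\in A(q(t))$. In the plane its continuity replaces the chain rule. The proof uses the integrability of the Jacobian determinant of a monotone mapping, for which see Alberti and Ambrosio [1].

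**Lemma 4.3.** *Let $n\le2$. If equi-Lipschitz curves $q_k$ converge uniformly to $q$ on $[0,T]$, then $\mathcal I(q_k)\to\mathcal I(q)$.*

*Proof.* If $n=1$, replace $A$ by $(q_1,q_2)\mapsto A(q_1)\times\{0\}$. So let $n=2$, and let $U$ be a disc containing all the curves. Mollify the minimal selection of $A$ at scale $\varepsilon$ and add $\varepsilon I$. The result $A_\varepsilon$ is smooth, monotone and injective. It is bounded on $U$ uniformly in $\varepsilon\le 1$, and $\operatorname{dist}(A_\varepsilon(y),A(y))\to0$ for every $y$.

For symmetric $\Sigma\ge0$ we have $\det(\Sigma+aJ)=\det\Sigma+a^2\ge a^2$. Therefore
$$\int_U(\operatorname{curl}A_\varepsilon)^2\le4\int_U\det DA_\varepsilon=4\operatorname{area}(A_\varepsilon(U))\le C.$$
Let $\omega$ be a weak limit point of $\operatorname{curl}A_\varepsilon$ in $L^2(U)$. Lemmas 2.6 and 4.2 and dominated convergence give $\mathcal I(c)=\int w_c\,\omega$ for every closed Lipschitz curve $c$ in $U$.

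Let $c_k$ consist of $q_k$, the reversed curve $q$, and the two segments joining their endpoints. The linear homotopy shows that $w_{c_k}$ vanishes outside the closed $\|q_k-q\|_\infty$-neighborhood $U_k$ of $q([0,T])$. The area of $U_k$ tends to zero, so Lemma 2.6 gives
$$|\mathcal I(c_k)|\le\operatorname{length}(c_k)\,\|\omega\|_{L^2(U\cap U_k)}\to0.$$
The contributions of the two segments also tend to zero. ∎

**Theorem 4.4.** *Let $h$ be regular, assume (H1)–(H3), and let $n\le2$. Every sequence of solutions of (4.1) with $l\to0$ has a subsequence along which $\hat x^l\to x$ uniformly and $\hat u^l\to u$ strongly in $L^2$, where $(x,u)$ is a Carathéodory weak solution of (1.2). If $h$ is affine, the same holds for every $n$, with weak convergence of $\hat u^l$.*

*Proof.* Put $p^l=-h(\hat u^l)$, and let $q^l$ be the piecewise linear interpolant of the points $G(t_i,x^i)$. By Lemma 4.1, along a subsequence $\hat x^l\to x$ and $q^l\to q=G(\cdot,x)$ uniformly, while $p^l\rightharpoonup p$ and $\dot q^l\rightharpoonup\dot q$ in $L^2$. Since $A$ is upper semicontinuous with compact convex values, $p(t)\in A(q(t))$ almost everywhere. Thus $u=h^{-1}(-p)$ satisfies $u(t)\in S(q(t))$.

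If $h$ is affine, then $\hat u^l\rightharpoonup u$. This is the classical convex case.

Let $n\le2$. For $t_i<t<t_{i+1}$, the vector $q^l(t_{i+1})-q^l(t)$ is a positive multiple of $\dot q^l(t)$. Monotonicity therefore gives $\int\langle p^l,\dot q^l\rangle\ge\mathcal I(q^l)$. Moreover,
$$\dot q^l=\partial_tG+D_xG\,f+D_xG\,B\,\hat u^l+o(1)$$
uniformly, with the coefficients evaluated at $(t,x(t))$. By (H3) and Lemma 4.3,
$$\begin{aligned}\gamma\|\hat u^l-u\|_{L^2}^2&\le\int_0^T\langle D_xG\,B(\hat u^l-u),p-p^l\rangle\,dt\\&=\int_0^T\langle\dot q^l,p-p^l\rangle\,dt+o(1)\le\mathcal I(q)-\mathcal I(q^l)+o(1)\to0.\end{aligned}$$

In both cases we can pass to the limit in the summed form of (4.1). ∎

We next treat gradient $H$ in $\mathbb R^3$. The following lemma says that a monotone operator has almost no circulation while its values move along an arc.

**Lemma 4.5.** *Let $\Gamma$ be a simple compact arc in a linear subspace $E\subset\mathbb R^n$, and let $\delta>0$. There are $\varepsilon,C>0$ with the following property. If $(x^i,p^i)$, $0\le i\le M$, is a monotone family with $\operatorname{dist}(p^i,\Gamma)\le\varepsilon$ and $|p^i-p^{i-1}|\le\varepsilon$, then*
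$$\sum_{i=1}^M\langle p^i,x^i-x^{i-1}\rangle\ge-\delta\sum_{i=1}^M|x^i-x^{i-1}|-C\max_{i,j}|P_E(x^i-x^j)|.$$

*Proof.* Parametrize the arc by a homeomorphism $s\mapsto\Gamma(s)$, $s\in[0,1]$. Divide it by points $a_k=\Gamma(\theta_k)$, $0=\theta_0<\dots<\theta_N=1$, into subarcs of diameter at most $\delta/2$. Choose $s_i$ with $|p^i-\Gamma(s_i)|\le\varepsilon$. By uniform continuity of the parametrization and of its inverse, $|p^i-\Gamma(s)|\le\omega(\varepsilon)$ for $s$ between $s_i$ and $s_{i+1}$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

For $1\le k\le N$, put $\xi_k(M+1)=0$ and define, backward in $i$,
$$\xi_k(i)=\begin{cases}1,&s_i\ge\theta_k,\\0,&s_i\le\theta_{k-1},\\\xi_k(i+1),&\text{otherwise}.\end{cases}$$
The point $\tilde p^i=a_0+\sum_k\xi_k(i)(a_k-a_{k-1})$ is an endpoint of a subarc containing $\Gamma(s_i)$. Hence $|\tilde p^i-p^i|\le\delta/2+\varepsilon$.

The sum $\sum_i\langle\tilde p^i,x^i-x^{i-1}\rangle$ consists of $\langle a_0,x^M-x^0\rangle$ and one term $\langle a_k-a_{k-1},x^j-x^i\rangle$ for each $k$ and each maximal block $\{i+1,\dots,j\}\subset\{1,\dots,M\}$ on which $\xi_k=1$. If the block contains neither $1$ nor $M$, then $s_i\le\theta_{k-1}<s_{i+1}$ and $s_{j+1}<\theta_k\le s_j$. In this case monotonicity gives
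$$\langle a_k-a_{k-1},x^j-x^i\rangle\ge\langle p^j-p^i,x^j-x^i\rangle-2\omega(\varepsilon)|x^j-x^i|\ge-2\omega(\varepsilon)|x^j-x^i|.$$
There are at most $2N+1$ other terms. Since $a_k\in E$, their sum is bounded in absolute value by $C\max|P_E(x^i-x^j)|$. It remains to choose $\varepsilon$ with $\varepsilon+2N\omega(\varepsilon)\le\delta/2$. ∎

**Theorem 4.6.** *Let $H$ be a regular gradient mapping on $\mathbb R^3$, and let $A$ be maximal monotone with linear growth. Then (1.3) has a solution on $[0,T]$ for all $f,x_0\in\mathbb R^3$.*

*Proof.* We show that a limit of Euler polygons becomes a solution after a change of time. Local existence is enough. Indeed, linear growth makes solutions uniformly Lipschitz on bounded intervals, so they extend to the endpoints, and Zorn's lemma then gives a solution on $[0,T]$.

Write $V(p)=f+H^{-1}(-p)=-\nabla\psi(p)$, where $\psi$ is strongly convex with some modulus $\lambda$. Let $\pi(x)$ be the minimizer of $\psi$ on $A(x)$; it is a Borel function of $x$. Put $p^0=\pi(x_0)$ and $v_0=V(p^0)$. If $v_0=0$, the constant function is a solution. So assume $v_0\ne0$, and let $\mathcal B$ be the closed ball with center $v_0$ and radius $|v_0|/2$.

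The Euler iterates satisfy $x^i=x^{i-1}+lV(p^i)$ and $p^i\in A(x^i)$. Monotonicity gives $\langle\nabla\psi(p^i),p^{i-1}-p^i\rangle\ge0$, and therefore
$$\psi(p^{i-1})-\psi(p^i)\ge\tfrac\lambda2|p^i-p^{i-1}|^2. \tag{4.2}$$
The graph of $A$ is closed and the minimizer $p^0$ is unique. Hence, for $x$ near $x_0$, every $p\in A(x)$ with $\psi(p)\le\psi(p^0)$ has $V(p)\in\mathcal B$.

Let $p^l$ be the piecewise constant interpolant of the $p^i$. By the Arzelà–Ascoli and Helly theorems, along a subsequence $\hat x^l\to x$ uniformly and $\psi(p^l)\to\mu$ pointwise, where $\mu$ is nonincreasing. Cluster points of $p^l(t)$ lie in $A(x(t))$, so $\psi(\pi(x(t)))\le\mu(t)\le\psi(p^0)$. Thus, on a short interval $[0,\tau]$, all the discrete velocities, $\dot x(t)$ and $V(\pi(x(t)))$ lie in $\mathcal B$.

We claim that $\dot x(t)$ is parallel to $V(\pi(x(t)))$ almost everywhere. Put $D=A(x(t))$ and $E=\operatorname{span}(D-D)$. By Lemma 4.2, it suffices to consider $t\in(0,\tau)$ at which $\mu$ is continuous and $\dot x(t)$ exists and is orthogonal to $E$. Then $\dim E\le2$. Let $\hat p$ minimize $\psi$ on the affine hull of $D$, and put
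$$Y=\{p\in\operatorname{aff}D:\psi(p)=\mu(t)\}.$$
The set $Y\cap D$ is nonempty. If $|t_i-t|\le\sigma_0$ and $l$ is small, then $\psi(p^i)$ and $\psi(p^{i-1})$ lie between the two values $\psi(p^l(t\pm2\sigma_0))$. By continuity of $\mu$ at $t$, closedness of the graph and (4.2), for every $\varepsilon>0$ there is therefore $\sigma_0>0$ such that, for small $l$,
$$\operatorname{dist}(p^i,Y\cap D)\le\varepsilon,\qquad|p^i-p^{i-1}|\le\varepsilon\qquad\text{if }|t_i-t|\le\sigma_0. \tag{4.3}$$
We distinguish three cases.

(I) If $\mu(t)=\psi(\hat p)$, then $Y\cap D=\{\hat p\}$. Hence $\hat p=\pi(x(t))$, and (4.3) gives $\dot x(t)=V(\hat p)$.

(II) Suppose that $\mu(t)>\psi(\hat p)$, $\dim E=2$ and $Y\subset D$. The closed convex curve $Y$ surrounds $\hat p$, so $\hat p\in D$ and $\hat p=\pi(x(t))$. Both $V(\hat p)$ and $\dot x(t)$ lie in the line $E^\perp$.

(III) In all other cases $\mu(t)-\psi(\hat p)=2c>0$, and $Y\cap D$ is either a set of at most two points on a line or a proper closed subset of a closed convex curve. So it lies in a simple arc $\Gamma\subset\operatorname{aff}D$. By convexity, $\langle p-\hat p,V(p)\rangle\le-2c$ on $Y$. For small $\varepsilon$, the iterates in (4.3) therefore satisfy
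$$\langle p^i-\hat p,x^i-x^{i-1}\rangle\le-cl,\qquad|x^i-x^{i-1}|\le2|v_0|l.$$
Apply Lemma 4.5, with the arc $\Gamma-\hat p$ and $\delta=c/(4|v_0|)$, to the pairs $(x^i,p^i-\hat p)$ with $t_i\in[t,t+\sigma]$, where $\sigma\le\sigma_0$. Letting $l\to0$, we get
$$\tfrac c2\,\sigma\le C\max_{t',t''\in[t,t+\sigma]}|P_E(x(t')-x(t''))|,$$
with $C$ independent of $\sigma$. The right side is $o(\sigma)$ because $\dot x(t)\perp E$. So this case cannot occur, and the claim follows.

Both vectors in the claim lie in $\mathcal B$, so $\dot x(t)=\nu(t)V(\pi(x(t)))$ with $\nu$ measurable and $1/3\le\nu\le3$. The function $s(t)=\int_0^t\nu$ is bi-Lipschitz, and $x\circ s^{-1}$ is a local solution of (1.3). ∎

## 5. Characterization of solvability

**Theorem 5.1.** *Let $H$ be regular on $\mathbb R^3$. The inclusion (1.3) has a solution on $[0,T]$ for all $f,x_0\in\mathbb R^3$ and all maximal monotone $A$ of linear growth if and only if $H$ is affine or a gradient.*

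*Proof.* Sufficiency follows from Theorem 4.4, applied with $h=H$, $B=I$ and $G(t,x)=x$, and from Theorem 4.6. Necessity follows from Theorem 3.4. ∎

**Theorem 5.2.** *For a regular mapping $h$ on $\mathbb R^n$, the following are equivalent.*

(i) *Every DIQVI (1.2) with this $h$ that satisfies (H1)–(H3) has a Carathéodory weak solution.*

(ii) *Either $n\le2$ or $h$ is affine.*

*If (ii) fails, there is such a problem with no local solution in which $m=n$, $G(t,x)=x$, the data $f,B,K$ are constant, $B$ is arbitrarily close to $I$, and $F$ is Lipschitz and $C^1$. If $h\in C^\infty$, one can take $F\in C^\infty$.*

*Proof.* Lemma 4.1 and Theorem 4.4 show that (ii) implies (i).

Let $n\ge3$ and let $h$ be nonaffine. If $h$ is not a gradient, take $B=I$. Otherwise take $B=(I+\tau J)^{-1}$, where $J\ne0$ is skew-symmetric and $\tau>0$ is small. In the second case $Dh$ is symmetric positive definite, so $Dh\,J+J\,Dh\ne0$, and $Dh\,B^{-1}$ is not symmetric. In both cases $H=h\circ B^{-1}$ is regular and is neither affine nor a gradient.

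Take $f$ and $b$ from Theorem 3.4, and put
$$G(t,x)=x,\qquad K(u)=\{0\},\qquad F(u)=-b(-h(u)),\qquad x_0=0.$$
Then $-h\circ S=b^{-1}$, and (H1) and (H2) hold. Hypothesis (H3) follows from the strong monotonicity of $H$. A local solution of (1.2) would solve (1.3), which Theorem 3.4 excludes. ∎

**Remark 5.3.** When $h$ is affine, (H2) already makes every $S(q)$ convex. For $n\ge3$, these are the only regular $h$ for which (H1)–(H3) guarantee existence. Existence fails in the examples even though every $S(q)$ is nonempty and homeomorphic to a compact convex set.

**Remark 5.4.** The mapping $S$ in the last proof is unchanged if we take $K(u)=\{h(u)\}$ and $F(u)=h(u)-b(-h(u))$. Then $(F,h)$ is a strongly monotone couple, and every hypothesis of [13, Theorem 3.2] holds except its smallness condition (iii). That condition therefore cannot be omitted.
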